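# On a short existence proof for variational equilibria in Hilbert space games with compact nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorems of Ulbrich and Wachter for generalized Nash equilibrium problems in Hilbert spaces. The players share a nonempty, bounded, closed, convex feasible set. Each objective is a quadratic control cost plus a function that depends on the strategies through a compact linear operator. If these functions have continuous partial derivatives in the players' own variables, a variational equilibrium exists, without convexity of the objectives. If they are continuous and the proximal best response problem is quasiconvex, its solution map has a fixed point. Both statements follow from one application of Brouwer's theorem on a polytope, by a covering argument due to Nikaido and Isoda. For continuously differentiable data and unique proximal best responses, we also prove directly that the regularized merit function is continuously differentiable.

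**Keywords:** generalized Nash equilibrium problems; variational equilibria; Nikaido–Isoda function; Brouwer's fixed point theorem

**AMS classification:** 91A10; 49J27; 47H10; 49J50

## 1. Introduction

In this note, we revisit the existence of equilibria for generalized Nash equilibrium problems (GNEPs) with infinite-dimensional strategy spaces and non-convex objectives. Ulbrich and Wachter [16] studied such games on a bounded, closed, convex set in a Hilbert space, with nonlinearities that act through compact operators. Their main existence results, Theorems 3.2 and 3.6 of [16], provide fixed points of two proximal best response maps. The first requires a convex response problem. The second requires continuous partial derivatives and yields a variational equilibrium.

The proofs in [16] apply the Kakutani–Glicksberg theorem [8] to each map separately and use seven intermediate results. These establish joint lower semicontinuity, nonempty convex images and closed graphs. They also treat a substitute functional, which is needed because the inner product is not jointly weakly continuous.

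The shortest alternative known to us is to quote the minimax inequality of Ky Fan [7] or its extension by Brezis, Nirenberg and Stampacchia [3]. This is done for normalized equilibria of convex games in [9, 15], and both theorems of [16] can be derived from [10, Corollary 4.2]. That route leaves the existence argument to the quoted inequality. The inequality is usually proved with the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma in the form of [6], or with a partition of unity and Brouwer's theorem [1].

We prove both theorems at once from Brouwer's theorem and elementary facts on the weak topology. The idea is to fix the deviation $v$ and regard the gain from deviating as a function of the current strategy $u$ alone. This function is a nonnegative multiple of $\|u\|^2$ plus a weakly continuous term. Its weak lower semicontinuity selects finitely many deviations, and its norm continuity gives an explicit continuous self-map of their convex hull. No best response problem has to be solved, and the intermediate results of [16] are not needed. Neither are the minimax inequality, the KKM lemma, or an existence theorem for partitions of unity.

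The finite covering and the self-map are those of Nikaido and Isoda [14]; see also [13] and, for the use of positive parts of gains, [12]. The theorem in [14] does not apply here, since it assumes that the sum of the payoffs is continuous in a topology for which the strategy sets are compact. We observe that its proof does apply if the weak topology is used for the covering and the norm topology for the map. We claim no new existence principle: Theorem 3.1 below is still a special case of Fan's inequality. The saving over that route lies in the complete argument, counted down to Brouwer's theorem, and is smaller than the saving over [16].

Section 2 fixes the setting, and Section 3 contains the whole existence proof. Section 4 is independent of it and shortens the proof of the differentiability results [16, Theorems 5.1 and 5.2]. The localized merit functions of [16] are not treated.

## 2. Preliminaries

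There are $N$ players, indexed by $i\in[N]=\{1,\dots,N\}$. Player $i$ chooses $u^i\in U_i$, and $u^{-i}$ collects the other strategies. The player minimizes $\theta_i(\cdot,u^{-i})$ subject to the shared constraint $(u^i,u^{-i})\in\mathcal X$. All spaces are real.

**Assumption 2.1.**

- (A1) $U_i$ and $H_i$ are Hilbert spaces and $\widetilde U_i$ is a normed space. The products $U$, $H$, $\widetilde U$ carry the Euclidean product norms.
- (A2) $\iota_{\widetilde U}:U\to\widetilde U$ and $\iota_H:U\to H$ act componentwise by compact linear operators.
- (A3) $\mathcal X\subset U$ is nonempty, bounded, closed and convex.

We abbreviate $\tilde u=\iota_{\widetilde U}u$ and $|u|_H=\|\iota_Hu\|_H$. Unlike [16], we do not need $\iota_H$ to be injective.

**Assumption 2.2.** For some $\gamma\ge0$ and all $i\in[N]$,
$$\theta_i(u)=\tilde\theta_i(\tilde u)+\tfrac\gamma2\|u^i\|_{U_i}^2,\qquad \tilde\theta_i:\widetilde U\to\mathbb R .$$
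Each result specifies which of the following conditions it requires for all $i$.

- (B1) $\tilde\theta_i$ is continuous.
- (B2) The partial Fréchet derivative $D_i\tilde\theta_i:\widetilde U\to\widetilde U_i^*$ with respect to the $i$-th component exists and is continuous.
- (B3) $\tilde\theta_i$ is continuously differentiable.

These are the conditions (B2a), (B2b) and (B2c) of [16]. Under (B2), the chain rule gives
$$\langle(\theta_i)_{u^i}(u),h^i\rangle=\langle D_i\tilde\theta_i(\tilde u),\tilde h^i\rangle+\gamma(u^i,h^i)_{U_i}.$$
A point $u\in\mathcal X$ is a *variational equilibrium* (VE) if
$$\sum_i\langle(\theta_i)_{u^i}(u),v^i-u^i\rangle\ge0\qquad\forall\,v\in\mathcal X. \tag{1}$$
Testing (1) with feasible points $(v^i,u^{-i})$ gives each player's first-order condition, so a VE is a quasi-Nash equilibrium.

For $\alpha\ge0$, the two response functionals of [16] are
$$\widetilde\Psi_\alpha(u,v)=\sum_i\theta_i(v^i,u^{-i})+\tfrac\alpha2|v-u|_H^2,\qquad
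\Phi_\alpha(u,v)=\sum_i\langle(\theta_i)_{u^i}(u),v^i\rangle+\tfrac\alpha2|v-u|_H^2,$$
where the second requires (B2). For $c\in\{\widetilde\Psi_\alpha,\Phi_\alpha\}$, the *proximal best response map* is $v_c(u)=\operatorname{argmin}_{v\in\mathcal X}c(u,v)$. A *fixed point* is a point $u\in\mathcal X$ with $u\in v_c(u)$. The *regularized Nikaido–Isoda merit function* is
$$V_\alpha(u)=\sup_{v\in\mathcal X}\big[\widetilde\Psi_\alpha(u,u)-\widetilde\Psi_\alpha(u,v)\big]. \tag{2}$$

We use three textbook facts.

- (F1) A continuous self-map of the convex hull of finitely many points has a fixed point (Brouwer [4]).
- (F2) The set $\mathcal X$ is weakly compact and weakly sequentially compact, and $\|\cdot\|_U^2$ is weakly lower semicontinuous [2, Chapter 3].
- (F3) A compact linear operator $L$ from $U$ to a normed space is continuous on $\mathcal X$ from the weak topology to the norm topology.

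For (F3), note that $L$ is weak-to-weak continuous. On the norm-compact set $\overline{L(\mathcal X)}$, the weak and norm topologies agree, because a continuous bijection from a compact space onto a Hausdorff space is a homeomorphism.

## 3. Existence of fixed points and variational equilibria

**Standing Assumption.** Assumptions 2.1 and 2.2 hold.

The two parts of the following theorem contain Theorems 3.2 and 3.6 of [16], respectively.

**Theorem 3.1.**

1. *Let (B1) hold, and let $\alpha\ge0$ be such that $\widetilde\Psi_\alpha(u,\cdot)$ is convex, or merely quasiconvex, on $\mathcal X$ for every $u\in\mathcal X$. Then $v_{\widetilde\Psi_\alpha}$ has a fixed point, and every fixed point $u$ satisfies $V_\alpha(u)=0$.*
2. *Let (B2) hold. Then there is a VE, and it is a fixed point of $v_{\Phi_\alpha}$ for every $\alpha\ge0$.*

To treat both parts together, let $c=\widetilde\Psi_\alpha$ in part 1 and $c=\Phi_0$ in part 2. Define the gain from deviating by
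$$\psi(u,v)=c(u,u)-c(u,v).$$

**Proposition 3.2.** *In both cases, for every $v\in\mathcal X$, the function $\psi(\cdot,v)$ is weakly lower semicontinuous and norm continuous on $\mathcal X$.*

*Proof.* In parts 1 and 2, respectively,
$$\psi(u,v)=\tfrac\gamma2\|u\|_U^2+\Big\{\sum_i\big[\tilde\theta_i(\tilde u)-\tilde\theta_i(\tilde v^i,\tilde u^{-i})\big]-\tfrac\alpha2|v-u|_H^2-\tfrac\gamma2\|v\|_U^2\Big\},$$
$$\psi(u,v)=\gamma\|u\|_U^2+\Big\{\sum_i\langle D_i\tilde\theta_i(\tilde u),\tilde u^i-\tilde v^i\rangle-\gamma(u,v)_U\Big\}.$$
For fixed $v$, each expression in braces is a continuous function of $\tilde u$, $\iota_Hu$ and $(u,v)_U$. By (F3), it is weakly continuous in $u\in\mathcal X$, hence also norm continuous. The leading term is norm continuous and, by (F2), weakly lower semicontinuous. ∎

*Proof of Theorem 3.1.* We show that some $u\in\mathcal X$ satisfies
$$\psi(u,v)\le0\qquad\forall\,v\in\mathcal X. \tag{3}$$
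Suppose not. Then the sets $\{u\in\mathcal X:\psi(u,v)>0\}$, $v\in\mathcal X$, cover $\mathcal X$. They are relatively weakly open by Proposition 3.2. By (F2), finitely many of them cover $\mathcal X$, say those of $v_1,\dots,v_m$.

On $K=\operatorname{conv}\{v_1,\dots,v_m\}\subset\mathcal X$, put
$$w_j(u)=\max\{\psi(u,v_j),0\},\qquad T(u)=\frac{\sum_j w_j(u)\,v_j}{\sum_j w_j(u)}.$$
The denominator is positive by the covering property, and the weights are norm continuous by Proposition 3.2. Hence $T:K\to K$ is continuous, and (F1) gives $u=T(u)$ for some $u\in K$.

This $u$ is a convex combination of those $v_j$ for which $\psi(u,v_j)>0$. The set $\{v\in\mathcal X:\psi(u,v)>0\}$ is convex, since $c(u,\cdot)$ is quasiconvex in part 1 and linear in part 2. Therefore $\psi(u,u)>0$, whereas $\psi(u,u)=0$ by definition. This contradiction proves (3).

In part 1, (3) says that $u\in v_{\widetilde\Psi_\alpha}(u)$. For any such $u$, the supremum in (2) is attained at $v=u$ and equals $0$. In part 2, (3) is the inequality (1), and for all $\alpha\ge0$ and $v\in\mathcal X$,
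$$\Phi_\alpha(u,v)-\Phi_\alpha(u,u)=-\psi(u,v)+\tfrac\alpha2|v-u|_H^2\ge0 .$$
Thus $u\in v_{\Phi_\alpha}(u)$. ∎

**Remark 1.** Under (B2), every fixed point of either response map is a VE. Indeed, both functionals have the $v$-derivative $((\theta_i)_{u^i}(u))_{i\in[N]}$ at $v=u$, so (1) is the first-order condition for $u$ to minimize them on $\mathcal X$.

**Remark 2.** Theorem 3.1 in turn implies Brouwer's theorem, so the topological input (F1) is no stronger than the result itself. Let $\mathcal X\subset\mathbb R^N$ be nonempty, compact and convex, and let $f:\mathcal X\to\mathcal X$ be continuous. Extend $f$ to $\mathbb R^N$ by composing it with the projection onto $\mathcal X$. Take $U=\widetilde U=H=\mathbb R^N$ with identity operators, $\gamma=0$, and
$$\theta_i(u)=\int_0^{u^i}\big(s-f_i(s,u^{-i})\big)\,ds .$$
Then (B2) holds, and (1) with $v=f(u)$ reads $-\|u-f(u)\|^2\ge0$.

## 4. Differentiability of the regularized merit function

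**Standing Assumption.** Assumptions 2.1 and 2.2 hold with (B3).

The next result is [16, Theorem 5.2]. For a product set $\mathcal X=\prod_i\mathcal X_i$, the supremum in (2) splits over the players, and one obtains [16, Theorem 5.1].

The proof in [16] develops a version of Danskin's theorem [5] through directional and Gâteaux derivatives. We instead apply the two-sided comparison familiar from envelope theorems, see, e.g., [11], directly to the Fréchet remainder.

**Theorem 4.1.** *Let $\alpha\ge0$, and let $A\subset U$ be an open set such that, for every $u\in A$, the function $\widetilde\Psi_\alpha(u,\cdot)$ has exactly one minimizer $v(u)$ on $\mathcal X$. Then $V_\alpha$ is continuously Fréchet differentiable on $A$. With $v=v(u)$,*
$$\langle V_\alpha'(u),h\rangle=\sum_i\Big[\langle\tilde\theta_i'(\tilde u),\tilde h\rangle-\sum_{j\ne i}\langle D_j\tilde\theta_i(\tilde v^i,\tilde u^{-i}),\tilde h^j\rangle\Big]+\gamma(u,h)_U+\alpha\big(\iota_H(v-u),\iota_Hh\big)_H. \tag{4}$$

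*Proof.* Write $c=\widetilde\Psi_\alpha$ and $g(u)=c(u,v(u))$. Then $V_\alpha=\sum_i\theta_i-g$ on $A$, and each $\theta_i$ is continuously differentiable. The derivative of $c$ in its first argument is
$$\langle c_u(x,z),h\rangle=\sum_i\sum_{j\ne i}\langle D_j\tilde\theta_i(\tilde z^i,\tilde x^{-i}),\tilde h^j\rangle-\alpha\big(\iota_H(z-x),\iota_Hh\big)_H .$$
If $x_k\to x$ in $U$ and $z_k\rightharpoonup z$ in $\mathcal X$, then (F2) and (F3) give
$$c(x,z)\le\liminf_k c(x_k,z_k),\qquad c_u(x_k,z_k)\to c_u(x,z)\ \text{ in }U^*. \tag{5}$$

Now let $u_k\to u$ in $A$, and set $v_k=v(u_k)$ and $v=v(u)$. If a subsequence of $(v_k)$ converges weakly to $z\in\mathcal X$, then along this subsequence
$$c(u,z)\le\liminf_k c(u_k,v_k)\le\lim_k c(u_k,v)=c(u,v).$$
Uniqueness gives $z=v$. By (F2), it follows that $v_k\rightharpoonup v$.

The minimality of $v$ and $v_k$ yields
$$c(u_k,v_k)-c(u,v_k)\le g(u_k)-g(u)\le c(u_k,v)-c(u,v).$$
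By the mean value theorem, each outer expression has the form $\langle c_u(x_k,z_k),u_k-u\rangle$, with $x_k$ between $u$ and $u_k$ and with $z_k=v_k$ or $z_k=v$. By (5), both equal
$$\langle c_u(u,v),u_k-u\rangle+o(\|u_k-u\|_U).$$
Hence $g$ is Fréchet differentiable with $g'(u)=c_u(u,v(u))$, which gives (4). Finally, (5) and $v_k\rightharpoonup v$ show that $g'(u_k)\to g'(u)$. ∎
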